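# Besicovitch Sets and the Price of Affine Invariance for Normalized Radon Cumulative Distribution Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized Radon cumulative distribution transforms turn an image into a feature curve by pooling its standardized directional quantiles over all directions. Pooling by the maximum is invariant under all affine transformations, whereas pooling by the mean is Lipschitz continuous in the Wasserstein-2 distance. We ask whether some pooling has both properties and show that none does. If a monotone pooling commutes with adding constants and is affine invariant, then it fails to be Lipschitz at every point-symmetric image, for every Wasserstein-$p$ distance with $2\le p<\infty$. For the maximum, this happens at every image. The responsible perturbations dilate the image slightly on a Besicovitch set. We also determine the exact loss. At every image of bounded variation, perturbations of size $\epsilon$ change the max-normalized transform in $\mathrm L^1$ by order $\epsilon\log^{1/p}(1/\epsilon)$ in the worst case. If the image is also point-symmetric and bounded below on a convex support, the same sharp rate holds in $\mathrm L^p$ for every invariant pooling.

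## 1 Introduction

When only a few samples per class are available, image classifiers depend on features with built-in invariances and a provable tolerance to noise. The Radon cumulative distribution transform (R-CDT) [10] is a common starting point. It represents an image by the quantile functions of its one-dimensional projections. After each projection is standardized, an affine transformation of the image only reparametrizes the directions. This remaining ambiguity is handled by pooling over the directions, one quantile level at a time.

Beckmann, Beinert and Bresch proposed two poolings with complementary guarantees. Their max-normalized R-CDT (mNR-CDT) is affine invariant [2] and obeys a Lipschitz estimate in the Wasserstein distance $W_\infty$ [3, Prop. 4.7]. Their mean-normalized R-CDT (aNR-CDT) obeys a Lipschitz estimate in the much weaker distance $W_2$ [3, Prop. 4.14], but it is not affine invariant. Many poolings lie between these two, and further invariant ones are considered in [4]. Does any of them combine the invariance of the maximum with the robustness of the mean?

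In this work, we show that the answer is no, and we measure by how much. For $2\le p<\infty$, no invariant monotone pooling is $W_p$-Lipschitz at any point-symmetric image, and the maximum is not $W_p$-Lipschitz at any image at all (Theorem 4.4). For images of bounded variation, which include all pixel images, the worst-case error under perturbations of size $\epsilon$ is at least of order
$$\epsilon\,\log^{1/p}(1/\epsilon).$$
Thus, the distance $W_\infty$ in [3] cannot be weakened without losing the linear rate. On the other hand, only this logarithm is lost. We prove matching upper bounds for the mNR-CDT at every image (Theorem 4.7), and for all poolings at images bounded below on a convex support (Theorem 4.9). They allow impulsive noise as well as atomic perturbations.

The closest earlier results are the two estimates from [3] just quoted. Sonis, Bresch and Kutyniok [12] exhibit a different limitation of pooling, namely non-injectivity, and avoid it by whitening. Max-sliced Wasserstein distances, see [11, 14], maximize over the direction after integrating over the levels and are trivially dominated by $W_p$. Here, the direction may change with the level, which leads to a Kakeya problem. Our lower bound uses a projective variant of the classical binary-digit construction of Besicovitch sets [6], in the form used by Keich [9] to obtain the exponent $1/p$ for the Kakeya maximal function. Our upper bounds adapt Córdoba's $\mathrm L^2$ argument [7]. To our knowledge, neither the obstruction nor its connection with Besicovitch sets has been observed before.

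Section 2 fixes the notation. Section 3 introduces poolings and derives a comparison principle from invariance. The lower bounds are proved in Section 4.1 and the upper bounds in Section 4.2. Section 5 discusses the scope of the results.

## 2 Preliminaries

We write $\mathbb S_1$ for the unit circle, $\mathbb B_R$ for the closed centred disc of radius $R$, and $|X|$ for the Lebesgue measure of $X$. The compactly supported probability measures on $\mathbb R^2$ that are not concentrated on a line form the set $\mathcal P_c^*$. Throughout, $2\le p<\infty$, and $\|\cdot\|_q$ is the norm of $\mathrm L^q(0,1)$. Unless stated otherwise, the constants $c,C>0$ depend only on $p$ and the template $\mu$, and may change from line to line.

An *image* is a measure $\mu\in\mathcal P_c^*$ with a bounded density $f$. We set
$$\tau_f(\kappa):=\sup_{\|y\|\le\kappa}\|f-f(\cdot+y)\|_{\mathrm L^1(\mathbb R^2)},$$
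which tends to zero as $\kappa\to0$. The image is

- *of bounded variation* if $\tau_f(\kappa)\le C\kappa$,
- *point-symmetric* if it is invariant under the reflection in some point,
- *solid* if its support is convex and $f$ is bounded away from zero on it.

For instance, a rectangular pixel image with positive gray values is solid.

If $\mu$ is an image and $\nu\in\mathcal P_c^*$, then $W_p(\mu,\nu)$ is attained by a transport map $\Phi$, see [13, Thm. 2.44]. This means that $\Phi_\#\mu=\nu$ and that the *displacement* $u(x):=\|\Phi(x)-x\|$ satisfies $\|u\|_{\mathrm L^p(\mu)}=W_p(\mu,\nu)$.

We use Schur's test, the Riesz–Thorin theorem, and the boundedness of the Hardy–Littlewood maximal operator $\mathcal M$ on $\mathrm L^q(\mathbb R^2)$ for $q>1$. We also need Hardy's inequality [5] in the form
$$\|u^{**}\|_p\le 2\|u\|_{\mathrm L^p(\mu)},\qquad u^{**}(s):=\frac1s\sup_{\mu(X)\le s}\int_Xu\,\mathrm d\mu. \tag{2.1}$$

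## 3 Pooled Normalized Radon Cumulative Distribution Transforms

We take the uniform measure on $(0,1)$ as the reference of the R-CDT. Any other atomless reference gives the same norms. For $\mu\in\mathcal P_c^*$, the half-plane masses and the R-CDT are
$$H_\mu(r,\theta):=\mu\{x\mid\langle x,\theta\rangle>r\},\qquad Q_\mu(t,\theta):=\inf\{r\mid H_\mu(r,\theta)<1-t\},$$
where $r\in\mathbb R$, $\theta\in\mathbb S_1$ and $t\in(0,1)$. The function $Q_\mu$ is non-decreasing in $t$, and it is $R$-Lipschitz in $\theta$ if $\operatorname{supp}\mu\subset\mathbb B_R$. For images, $H_\mu(Q_\mu(t,\theta),\theta)=1-t$.

We further set
$$M_\mu(t):=\max_\theta Q_\mu(t,\theta),\qquad G_\mu(r):=\sup_\theta H_\mu(r,\theta).$$
Since $\{t\mid Q_\mu(t,\theta)>r\}$ is an interval of length $H_\mu(r,\theta)$ ending at $1$, we have
$$|\{t\mid M_\mu(t)>r\}|=G_\mu(r). \tag{3.1}$$
Reversing the direction gives, with $s^-$ denoting a left limit,
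$$Q_\mu(t,-\theta)=-Q_\mu((1-t)^-,\theta),\qquad \min_\theta Q_\mu(t,\theta)=-M_\mu((1-t)^-). \tag{3.2}$$

Let $m_\mu(\theta)$ and $\sigma_\mu(\theta)$ be the mean and the standard deviation of $\langle\cdot,\theta\rangle$ under $\mu$. The *normalized R-CDT* is $\mathcal N[\mu]:=(Q_\mu-m_\mu)/\sigma_\mu$. For $A\in\mathrm{GL}(2)$ and $y\in\mathbb R^2$, it satisfies [2, Prop. 5]
$$\mathcal N[(A\cdot+y)_\#\mu](t,\theta)=\mathcal N[\mu](t,\phi_A(\theta)),\qquad \phi_A(\theta):=\frac{A^\top\theta}{\|A^\top\theta\|}. \tag{3.3}$$

**Definition 3.1.** A *pooling* is a map $h\colon C(\mathbb S_1)\to\mathbb R$ such that $h(g)\le h(g')$ whenever $g\le g'$, and $h(g+a)=h(g)+a$ for all $a\in\mathbb R$. It defines the feature
$$\mathcal N_h[\mu](t):=h\bigl(\mathcal N[\mu](t,\cdot)\bigr),\qquad t\in(0,1).$$
The pooling is *invariant* if $\mathcal N_h[(A\cdot+y)_\#\mu]=\mathcal N_h[\mu]$ on $(0,1)$ for all $\mu\in\mathcal P_c^*$, $A\in\mathrm{GL}(2)$ and $y\in\mathbb R^2$.

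The maximum gives the mNR-CDT $\mathcal N_{\mathrm m}$, and the mean gives the aNR-CDT $\mathcal N_{\mathrm a}$. Medians, trimmed means and log-sum-exp are poolings too. Invariant examples besides the maximum include the minimum, the midrange and $\max_\theta\frac12(g(\theta)+g(-\theta))$.

For every pooling, $\mathcal N_h[\mu]$ is bounded and non-decreasing, and
$$|h(g)-h(g')|\le\max_\theta|g(\theta)-g'(\theta)|. \tag{3.4}$$
We measure robustness at a template $\mu$ by
$$\omega_h^{p,q}(\mu,\epsilon):=\sup\bigl\{\|\mathcal N_h[\nu]-\mathcal N_h[\mu]\|_q\bigm|\nu\in\mathcal P_c^*,\ W_p(\mu,\nu)\le\epsilon\bigr\}.$$
In this notation, [3, Prop. 4.14] gives $\omega^{2,2}_{\mathrm{mean}}(\mu,\epsilon)\le C\epsilon$ for small $\epsilon$.

**Removing the normalization.** We call $\mu$ *whitened* if $m_\mu\equiv0$ and $\sigma_\mu\equiv1$. Every template can be whitened by an affine map. Applying this map to all measures changes $W_p$ by bounded factors. By (3.3), it changes neither the invariant features nor $\max_\theta|\mathcal N[\nu]-\mathcal N[\mu]|$. Hence, we may assume in the proofs of our theorems that the template is whitened. Near such a template, normalization has only a linear effect.

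**Lemma 3.2.** *Let $\mu,\nu\in\mathcal P_c^*$, where $\mu$ is whitened and $W_p(\mu,\nu)\le\epsilon\le\frac12$. Then $|\mathcal N[\nu]-Q_\nu|\le2\epsilon(1+|Q_\nu|)$ pointwise.*

*Proof.* Mean and standard deviation are 1-Lipschitz functions of a square-integrable random variable. Since $W_2\le W_p$, this gives $|m_\nu|\le\epsilon$ and $|\sigma_\nu-1|\le\epsilon$. It remains to write $\mathcal N[\nu]-Q_\nu=((1-\sigma_\nu)Q_\nu-m_\nu)/\sigma_\nu$. ∎

**A comparison principle.** The maps $\phi_A$ can contract almost all directions towards one antipodal pair, a property familiar from Furstenberg's boundary theory [8]. As a consequence, an invariant pooling sees only the two extreme values when the measure is point-symmetric.

**Proposition 3.3.** *Let $h$ be an invariant pooling, let $\nu,\nu'\in\mathcal P_c^*$ be point-symmetric, and let $t\in(0,1)$. Then $g:=\mathcal N[\nu](t,\cdot)$ and $g':=\mathcal N[\nu'](t,\cdot)$ satisfy*
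$$h(g)-h(g')\ge\min\{\max g-\max g',\ \min g-\min g'\}.$$

*Proof.* Let $a$ be smaller than the right-hand side. Since $g$ and $g'$ are even and continuous, the sets
$$U:=\{g>\max g'+a\},\qquad V:=\{g'+a<\min g\}$$
are non-empty, open and symmetric. Choose $\xi\in U$ and $\xi'\in V$. For $\zeta>0$, define $A\in\mathrm{GL}(2)$ by
$$A^\top\theta:=\langle\theta,\xi'^\perp\rangle\,\xi+\zeta\,\langle\theta,\xi'\rangle\,\xi^\perp .$$
Outside $V$, the quantity $|\langle\theta,\xi'^\perp\rangle|$ is bounded away from zero. For small $\zeta$, we therefore have $\phi_A(\mathbb S_1\setminus V)\subset U$, so that $g\circ\phi_A\ge g'+a$ outside $V$. On $V$, the same inequality holds by definition. Invariance and (3.3) yield $h(g)=h(g\circ\phi_A)\ge h(g')+a$. ∎

## 4 Robustness under Perturbations in Wasserstein Space

### 4.1 Lower bounds from Besicovitch sets

To raise $M_\mu(t)$, it suffices to push mass across a single, nearly optimal line. We need one such line for each level, and the cost is small if all these lines fit into a set of small area. The following family has every intercept at $s=0$ and is compressed away from $s=0$.

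**Lemma 4.1.** *Let $B,R\ge1$ and $n\in\mathbb N$. For $a=\sum_{i\ge1}a_i2^{-i}\in[0,1)$ with binary digits $a_i$, set*
$$b(a):=\frac Bn\sum_{i\ge1}i\,a_i2^{-i}\in\Bigl[0,\frac{2B}n\Bigr].$$
*For every $s\in[1/B,R]$, the $2^{-n}/n$-neighbourhood of $\{a-s\,b(a)\mid a\in[0,1)\}$ has measure at most $(2RB+2)/n$.*

*Proof.* We have $a-s\,b(a)=\sum_ia_i2^{-i}(1-sBi/n)$. Let $k:=\lfloor n/(sB)\rfloor\le n$. The sum over $i\le k$ takes at most $2^k$ values. For $i>k$, we have $0<sBi/n-1\le RB(i-k)/n$, so that the remaining sum lies in $[-2RB\,2^{-k}/n,0]$. Hence, the neighbourhood is covered by $2^k$ intervals of length $(2RB\,2^{-k}+2\cdot2^{-n})/n$. ∎

The optimal direction of an image may depend wildly on the level. Nevertheless, semiconvexity lets us place copies of this family along nearly optimal lines for most levels.

**Proposition 4.2.** *For $R,\Lambda\ge1$, there are $c,C,n_0>0$, depending only on $R$ and $\Lambda$, with the following property. Let $n\ge n_0$, $\kappa\in(0,1]$ and $\delta:=12^{-n}\kappa$. Let $\mu$ be an image supported in $\mathbb B_R$ whose density $f\le\Lambda$ is $(\Lambda/\kappa)$-Lipschitz on $\mathbb R^2$. Then there are an open set $E=-E\subset\mathbb R^2$ with $|E|\le C/n$ and a set $J\subset(0,1)$ with $|J|\ge\frac78$ such that the measures*
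$$\nu_\pm:=\bigl(x\mapsto x\pm\delta\,\chi_E(x)\,x\bigr)_\#\mu$$
*satisfy the following. For all $t\in J$, we have $M_\mu(t)\neq0$ and*
$$M_{\nu_\pm}(t)\ge M_\mu(t)+c\,\delta,\qquad\text{where $\pm$ is the sign of }M_\mu(t).$$

*Proof.* All constants depend only on $R$ and $\Lambda$, and $n_0$ is enlarged finitely many times.

*Step 1: Nearly optimal lines.* Write $\theta(\vartheta):=(\cos\vartheta,\sin\vartheta)^\top$, $\theta^\perp:=\theta'(\vartheta)$, $H(r,\vartheta):=H_\mu(r,\theta(\vartheta))$ and $G:=G_\mu$. We have
$$\partial_rH=-\int_{\mathbb R} f(r\theta+s\theta^\perp)\,\mathrm ds,\qquad\partial_\vartheta H=\int_{\mathbb R} s\,f(r\theta+s\theta^\perp)\,\mathrm ds.$$
Thus, $|\partial_rH|\le2R\Lambda$, and $\nabla H$ is $K$-Lipschitz with $K=C/\kappa\ge1$. Consequently, $G$ is $2R\Lambda$-Lipschitz, and $G(r)+Kr^2/2$ is convex as a maximum of convex functions.

Set $\eta:=4^{-n}\kappa$, so that $\delta=3^{-n}\eta$ and $K\eta=C4^{-n}$. Let $r_j:=j\eta$ and $I_j:=[r_j,r_{j+1})$. Choose a maximizer $\vartheta_j$ of $H(r_j,\cdot)$, and put $\varrho_j:=-\partial_rH(r_j,\vartheta_j)$. Since $\partial_\vartheta H(r_j,\vartheta_j)=0$, Taylor's formula gives
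$$H(r,\vartheta)\ge G(r_j)-\varrho_j(r-r_j)-\tfrac K2\bigl((r-r_j)^2+(\vartheta-\vartheta_j)^2\bigr). \tag{4.1}$$
In particular, $Kr_j-\varrho_j$ is a subgradient of $G(r)+Kr^2/2$ at $r_j$. The increments $\Delta_j:=K\eta+\varrho_j-\varrho_{j+1}$ of these subgradients are non-negative. Bounding the slope on $I_j$ by the subgradient at $r_{j+1}$, we get
$$G(r)\le G(r_j)-\varrho_j(r-r_j)+\Delta_j\eta,\qquad r\in I_j. \tag{4.2}$$

From now on, we consider only the at most $C/\eta$ indices for which $I_j$ meets $[-R,R]$. Over these, $\sum_j\Delta_j\le CK$ by telescoping. For $\alpha\in(0,1)$, call $j$ *good* if
$$|r_j|\ge2\alpha,\qquad\varrho_j\ge\alpha,\qquad\Delta_j\le K\eta/\alpha.$$
By (3.1) and (4.1),
$$|\{t\mid M_\mu(t)\in I_j\}|=G(r_j)-G(r_{j+1})\le\eta\min\{2R\Lambda,\ \varrho_j+K\eta\}.$$
At most $4\alpha/\eta+1$ indices violate the first condition, and at most $C\alpha/\eta$ violate the third. Hence, the indices that are not good account for levels of total measure at most $C(\alpha+4^{-n})$.

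We fix $\alpha$, and then $n_0$, so that this is at most $\frac18$ and $\eta\le\alpha$. Let $J$ consist of all $t$ with $M_\mu(t)\in I_j$ for some good $j$. For good $j$, (4.1) and (4.2) imply
$$H(r,\vartheta)\ge G(r)-C4^{-n}\eta,\qquad r\in I_j,\ |\vartheta-\vartheta_j|\le\eta. \tag{4.3}$$

*Step 2: The set $E$.* Let $B:=4\Lambda/\alpha$, let $j$ be good, and write $\theta_j:=\theta(\vartheta_j)$. The range $|s|\le1/B$ contributes at most $\alpha/2$ to the line integral $\varrho_j\ge\alpha$. Hence, for a suitable $e_j\in\{\theta_j^\perp,-\theta_j^\perp\}$,
$$\int_{1/B}^Rf(r_j\theta_j+se_j)\,\mathrm ds\ge\frac\alpha4. \tag{4.4}$$
Let $E_j$ be the open set of all points $z\theta_j+se_j$ with $1/B<s<R$ and
$$\bigl|z-r_j-\eta\,(a-s\,b(a))\bigr|<\eta\,2^{-n}/n\quad\text{for some }a\in[0,1).$$
Lemma 4.1 gives $|E_j|\le C\eta/n$. Therefore, $E:=\bigcup_{j\text{ good}}(E_j\cup-E_j)$ satisfies $|E|\le C/n$.

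*Step 3: The gain.* Let $t\in J$, and write $r:=M_\mu(t)=r_j+\eta a$ with $j$ good and $a\in[0,1)$. Then $|r|\ge\alpha$ and $G(r)\ge1-t$. We tilt the optimal direction by $\beta:=\eta\,b(a)$, which is at most $\eta$ for $n\ge2B$, and set
$$\theta:=\cos\beta\,\theta_j+\sin\beta\,e_j,\qquad r':=\frac r{1\pm\delta},$$
where $\pm$ is the sign of $r$. For both signs, $\alpha\delta/2\le r-r'\le C\delta$. Consider the parallelogram
$$P:=\{z\theta_j+se_j\mid 1/B<s<R,\ r'<z\cos\beta+s\sin\beta\le r\}.$$
Its points satisfy $|z-(r-s\beta)|\le C(\delta+\eta^2)\le C3^{-n}\eta$. Since $r-s\beta=r_j+\eta(a-s\,b(a))$, we obtain $P\subset E_j$ for large $n$.

Moreover, $|z-r_j|\le C\eta$ on $P$, so that $f(z\theta_j+se_j)\ge f(r_j\theta_j+se_j)-C4^{-n}$. With (4.4), this gives
$$\mu(P)\ge(r-r')\bigl(\tfrac\alpha4-C4^{-n}\bigr)\ge\alpha^2\delta/16.$$
The perturbation moves $P$ into the half-plane $\{\langle\cdot,\theta\rangle>r\}$, and it moves no point out of it because $r'<r$. Using (4.3) and $4^{-n}\eta=(3/4)^n\delta$, we find
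$$H_{\nu_\pm}(r,\theta)\ge H_\mu(r,\theta)+\mu(P)\ge1-t+\alpha^2\delta/32.$$

Finally, $\nu_\pm$ is supported in $\mathbb B_{2R}$ and has density at most $3\Lambda$. Hence, $H_{\nu_\pm}(\cdot,\theta)$ is $12R\Lambda$-Lipschitz, and $H_{\nu_\pm}(r+c\delta,\theta)>1-t$ for small $c$. This implies $Q_{\nu_\pm}(t,\theta)\ge r+c\delta$. ∎

To reach arbitrary images, we observe that blurring at scale $\kappa$ costs only $o(\kappa)$ in $W_p$. Fix a smooth, even probability density $\varphi$ supported in $\mathbb B_1$, and let $\varphi_\kappa:=\kappa^{-2}\varphi(\cdot/\kappa)$.

**Lemma 4.3.** *Let $\mu$ be an image with density $f$, and let $\mu_\kappa$ have the density $f*\varphi_\kappa$. Then $W_p(\mu,\mu_\kappa)\le\kappa\,\tau_f(\kappa)^{1/p}$.*

*Proof.* The density $f(x)\varphi_\kappa(x-y)$ defines a transport plan from $\mu$ to $\mu_\kappa$. Its part $\min\{f(x),f(y)\}\varphi_\kappa(x-y)$ is symmetric and thus has two equal marginals. We may replace this part by a measure on the diagonal. The cost of the new plan is at most
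$$\kappa^p\iint|f(x)-f(y)|\,\varphi_\kappa(x-y)\,\mathrm dx\,\mathrm dy\le\kappa^p\tau_f(\kappa).\qquad∎$$

We can now answer the question from the introduction.

**Theorem 4.4.** *Let $2\le p<\infty$, and let $\mu$ be an image. Assume that either*

*(a) $h$ is the maximum, or*

*(b) $h$ is any invariant pooling and $\mu$ is point-symmetric.*

*Then $\omega_h^{p,1}(\mu,\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$. If $\mu$ is of bounded variation, there are $c,\epsilon_0>0$, independent of $h$, such that*
$$\omega_h^{p,1}(\mu,\epsilon)\ge c\,\epsilon\log^{1/p}(1/\epsilon)\qquad\forall\,\epsilon\in(0,\epsilon_0).$$

*Proof.* Let $\mu$ be whitened. Choose $R$ and $\Lambda$ such that $\mu_\kappa$ satisfies the assumptions of Proposition 4.2 for every $\kappa\le1$. For $\epsilon\le\frac12$, $n\ge n_0$ and a small constant $c_1\le1$, set $\delta:=c_1n^{1/p}\epsilon$ and $\kappa:=12^n\delta\le24^n\epsilon$. Suppose that
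$$24^n\epsilon\le1\qquad\text{and}\qquad24^n\,\tau_f(24^n\epsilon)^{1/p}\le\tfrac12. \tag{4.5}$$
Then Lemma 4.3 gives $W_p(\mu,\mu_\kappa)\le\epsilon/2$. Applying Proposition 4.2 to $\mu_\kappa$, we obtain $J$ and $\nu_\pm$ with
$$W_p(\mu_\kappa,\nu_\pm)\le R\,\delta\,(\Lambda|E|)^{1/p}\le Cc_1\epsilon\le\epsilon/2,$$
where the last inequality fixes $c_1$. Thus, $\mu_\kappa$, $\nu_+$ and $\nu_-$ are within distance $\epsilon$ of $\mu$. By Lemma 3.2, each of them satisfies $|\mathcal N-Q|\le C\epsilon$ uniformly.

In case (a), (3.2) shows that $M_{\mu_\kappa}\ge0$ on $(\frac12,1)$. Hence,
$$\mathcal N_{\mathrm m}[\nu_+]-\mathcal N_{\mathrm m}[\mu_\kappa]\ge c\delta-C\epsilon$$
on $J\cap(\frac12,1)$, which has measure at least $\frac38$.

In case (b), the three measures are images that are symmetric about the origin. Their quantiles are therefore positive for $t>\frac12$ and negative for $t<\frac12$. For $r\ge0$, the construction gives $H_{\nu_-}\le H_{\mu_\kappa}\le H_{\nu_+}$, so that
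$$Q_{\nu_-}\le Q_{\mu_\kappa}\le Q_{\nu_+}\qquad\text{for }t>\tfrac12 .$$
The levels $t>\frac12$ with $t\in J$ and $1-t\in J$ have measure at least $\frac38$. For all but countably many of them, Proposition 4.2 and (3.2) give
$$\max_\theta Q_{\nu_+}(t,\theta)\ge M_{\mu_\kappa}(t)+c\delta\ge\max_\theta Q_{\nu_-}(t,\theta)+c\delta$$
and
$$\min_\theta Q_{\nu_+}(t,\theta)\ge-M_{\mu_\kappa}(1-t)\ge-M_{\nu_-}(1-t)+c\delta=\min_\theta Q_{\nu_-}(t,\theta)+c\delta.$$
By Proposition 3.3, we have $\mathcal N_h[\nu_+]-\mathcal N_h[\nu_-]\ge c\delta-C\epsilon$ at these levels.

In both cases, the triangle inequality yields
$$\omega_h^{p,1}(\mu,\epsilon)\ge(c\,n^{1/p}-C)\,\epsilon$$
whenever (4.5) holds. For each fixed $n$, it holds for all small $\epsilon$, which proves the first assertion. If $\tau_f(\kappa)\le C\kappa$, it holds for $n=\lfloor c_2\log(1/\epsilon)\rfloor$ with a small constant $c_2$ and all small $\epsilon$. This proves the second assertion. ∎

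*Remark 4.5.* These perturbations involve no outliers. They are images with uniformly bounded densities, at $W_\infty$-distance at most $\kappa+R\delta$ from the template. They do not depend on $h$, and they affect a fixed proportion of all quantile levels.

### 4.2 Upper bounds from Kakeya estimates

A particle can cross a line only if its displacement is at least its distance from the line. The next lemma bounds the mass of such particles for a whole family of segments. The maximal function treats all displacement sizes at once, which avoids a second logarithm.

Let $I\subset\mathbb R$ be bounded and measurable, and let $(\Sigma_t)_{t\in I}$ be a measurable family of segments with lengths $L_t\ge\epsilon$. Denote their $\epsilon$-neighbourhoods by $T_t$, and the angle between $\Sigma_t$ and $\Sigma_{t'}$ by $\gamma\in[0,\frac\pi2]$. From $|T_t|\le6\epsilon L_t$ and $|T_t\cap T_{t'}|\le4\epsilon^2/\sin\gamma$, we get
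$$k(t,t'):=\frac{|T_t\cap T_{t'}|}{\epsilon^2L_tL_{t'}}\le\frac{10}{L_{t'}(\epsilon+L_t\sin\gamma)}. \tag{4.6}$$

**Lemma 4.6.** *Assume that the integral operator with kernel $k$ has norm at most $\Gamma$ on $\mathrm L^2(I)$. For an image $\mu$ and $0\le u\in\mathrm L^p(\mu)$, define*
$$X_t:=\bigl\{x\bigm|\max\{\epsilon,\operatorname{dist}(x,\Sigma_t)\}\le u(x)\le L_t\bigr\},\qquad N(t):=\frac{\mu(X_t)}{L_t}.$$
*Then $\|N\|_{\mathrm L^p(I)}\le C\,\Gamma^{1/p}\|u\|_{\mathrm L^p(\mu)}$.*

*Proof.* Consider the back projection
$$S\psi:=\int_I\psi(t)\,\frac{\chi_{T_t}}{\epsilon L_t}\,\mathrm dt.$$
Its norm is at most $6$ from $\mathrm L^1(I)$ to $\mathrm L^1(\mathbb R^2)$. Since $S^*S$ has the kernel $k$, its norm is at most $\Gamma^{1/2}$ from $\mathrm L^2(I)$ to $\mathrm L^2(\mathbb R^2)$. By interpolation, it is at most $6\Gamma^{1/p}$ for the conjugate exponent $p'\in(1,2]$.

If $x\in X_t$, the disc of radius $3u(x)$ around $x$ contains the $\epsilon$-neighbourhood of a subsegment of $\Sigma_t$ of length $u(x)$. This neighbourhood has area at least $2\epsilon u(x)$. For $\psi\ge0$, averaging $S\psi$ over the disc therefore gives
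$$\int_I\psi(t)\,\frac{\chi_{X_t}(x)}{L_t}\,\mathrm dt\le\frac{9\pi}2\,u(x)\,\mathcal MS\psi(x).$$
We integrate against $\mu$ and use Hölder's inequality. As the density of $\mu$ is bounded,
$$\int_I\psi N\,\mathrm dt\le C\|u\|_{\mathrm L^p(\mu)}\|\mathcal MS\psi\|_{\mathrm L^{p'}(\mathbb R^2)}\le C\,\Gamma^{1/p}\|u\|_{\mathrm L^p(\mu)}\|\psi\|_{\mathrm L^{p'}(I)}.$$
The assertion follows by duality. ∎

**The maximum at arbitrary images.** For the mNR-CDT, we index the lines by their signed distance from the origin.

**Theorem 4.7.** *For every image $\mu$ and $2\le p<\infty$, there are $C,\epsilon_0>0$ such that*
$$\omega^{p,1}_{\max}(\mu,\epsilon)\le C\,\epsilon\log^{1/p}(1/\epsilon)\qquad\forall\,\epsilon\in(0,\epsilon_0).$$

*Proof.* Let $\mu$ be whitened and supported in $\mathbb B_R$. Let $W_p(\mu,\nu)\le\epsilon$, and let $u$ be the displacement of an optimal map. Half-plane masses are lower semicontinuous in $\theta$, so the suprema defining $G_\mu$ and $G_\nu$ may be taken over a countable dense set. We can thus select directions $\theta_r$ measurably such that
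$$|G_\nu(r)-G_\mu(r)|\le2|H_\nu(r,\theta_r)-H_\mu(r,\theta_r)|\le2\mu\{x\mid|\langle x,\theta_r\rangle-r|\le u(x)\}.$$
For $|r|>R$, this is at most $2\mu\{u\ge|r|-R\}$, whose integral over that range is at most $4\epsilon$.

For $r\in I:=[-R,R]$, we use the segments $\Sigma_r:=\{r\theta_r+s\theta_r^\perp\mid|s|\le R\}$. The points with $u<\epsilon$ that are counted above lie in a strip of mass at most $C\epsilon$. The points with $u>2R$ have mass at most $C\epsilon$ by Markov's inequality. Hence,
$$|G_\nu(r)-G_\mu(r)|\le C\epsilon+CN(r),\qquad r\in I.$$
If $T_r$ and $T_{r'}$ share a point, its inner products with $\theta_r$ and $\pm\theta_{r'}$ show that $\bigl||r|-|r'|\bigr|\le2\epsilon+C\sin\gamma$. By (4.6),
$$k(r,r')\le\frac C{\epsilon+\bigl||r|-|r'|\bigr|},$$
so that $\Gamma\le C\log(1/\epsilon)$ by Schur's test. Since $M_\mu$ and $M_\nu$ are monotone, (3.1) and Lemma 4.6 give
$$\|M_\nu-M_\mu\|_1=\int_{\mathbb R}|G_\nu-G_\mu|\,\mathrm dr\le C\epsilon\log^{1/p}(1/\epsilon).$$
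Finally, $\mathcal N_{\mathrm m}[\mu]=M_\mu$, while Lemma 3.2 and (3.2) yield
$$\|\mathcal N_{\mathrm m}[\nu]-M_\nu\|_1\le2\epsilon(1+2\|M_\nu\|_1)\le C\epsilon.\qquad∎$$

**All poolings at solid images.** To treat every pooling and the stronger $\mathrm L^p$-norm, we index the lines by the mass they cut off. This requires some elementary geometry of caps, of the kind used in [1].

**Lemma 4.8.** *Let $\mu$ be a solid image with support $\Omega$. Let a line $\ell$ meet $\Omega$ in a chord of length $l$ and cut off a cap of mass $\bar t\in(0,\frac12]$ and depth $w$.*

*(i) For $y>0$, the strip $\{\operatorname{dist}(\cdot,\ell)\le y\}$ has mass at most $C\,ly(1+y/w)$. If $y\le w$, its part on either side of $\ell$ has mass at least $c\,ly$.*

*(ii) We have $c\,lw\le\bar t\le C\,lw$ and $w\le Cl$.*

*(iii) Every $x\in\Omega$ with $\operatorname{dist}(x,\ell)\le w$ lies within distance $Cl$ of the midpoint of the chord.*

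*Proof.* The complementary cap has mass at least $\frac12$, so its depth $w'$ is at least $c$. Hence, $w_0:=\min\{w,w'\}\ge cw$. The length $l(z)$ of the parallel chord at signed distance $z$ is concave on its support, so
$$l\,(1-|z|/w_0)\le l(z)\le l\,(1+|z|/w_0).$$
Integration gives (i). Taking $y=w$ in (i) gives the first part of (ii). Taking $y=\operatorname{diam}\Omega$ gives $1\le Cl/w$.

For (iii), move from the midpoint towards a deepest point of the complementary cap, and stop at the point $x_1$ at distance $w_0$ from $\ell$. The distance travelled is at most $\operatorname{diam}(\Omega)\,w_0/w'\le Cl$. If $x$ lies in the given cap, the segment $[x,x_1]$ meets the chord in a point $x_2$, and
$$\|x-x_2\|\le\frac w{w_0}\|x_1-x_2\|\le Cl.$$
For $x$ on the other side, repeat the argument with a deepest point of the given cap in place of $x_1$. ∎

**Theorem 4.9.** *For every solid image $\mu$ and $2\le p<\infty$, there are $C,\epsilon_0>0$ such that all $\nu\in\mathcal P_c^*$ with $W_p(\mu,\nu)\le\epsilon<\epsilon_0$ satisfy*
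$$\Bigl\|\max_{\theta\in\mathbb S_1}\bigl|\mathcal N[\nu](\cdot,\theta)-\mathcal N[\mu](\cdot,\theta)\bigr|\Bigr\|_p\le C\,\epsilon\log^{1/p}(1/\epsilon).$$
*In particular, $\omega_h^{p,p}(\mu,\epsilon)\le C\epsilon\log^{1/p}(1/\epsilon)$ for every pooling $h$.*

*Proof.* The last assertion follows from (3.4). Let $\mu$ be whitened, with support $\Omega$. Lemma 3.2 gives
$$|\mathcal N[\nu]-\mathcal N[\mu]|\le2|Q_\nu-Q_\mu|+C\epsilon.$$
It suffices to estimate $D(t):=\max_\theta(Q_\nu-Q_\mu)_+(t,\theta)$. Indeed, by (3.2) for a countable dense set of directions, the corresponding maximum of the negative part equals $D(1-t)$ almost everywhere.

Select $\theta_t$ measurably from this countable set such that
$$d_t:=(Q_\nu-Q_\mu)_+(t,\theta_t)\ge D(t)/2.$$
The line $\ell_t:=\{\langle\cdot,\theta_t\rangle=Q_\mu(t,\theta_t)\}$ cuts off a cap of mass $\bar t:=\min\{t,1-t\}$. Let $l_t$ be its chord length and $w_t$ its depth. Let $\Sigma_t\subset\ell_t$ be the segment of length $L_t:=C_0l_t$ that is concentric with the chord.

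By Lemma 4.8, we can fix $C_0\ge1$ such that $L_t\ge w_t$ and all points of $\Omega$ within distance $w_t$ of $\ell_t$ project orthogonally into $\Sigma_t$. Let $\Phi$ be an optimal map with displacement $u$. On $I:=\{t\mid w_t>\epsilon\}$, define $N$ as in Lemma 4.6, and set $N:=0$ elsewhere.

*Step 1: A pointwise bound.* We claim that
$$d_t\le2\epsilon+C\,u^{**}(\bar t\,)+C\,N(t). \tag{4.7}$$
Fix $t$ with $d_t>2\epsilon$, and drop the index from $d_t$, $l_t$ and $w_t$. Put $z(x):=\langle x,\theta_t\rangle-Q_\mu(t,\theta_t)$ and $y:=\min\{d/2,w\}$, and consider
$$X:=\{x\in\Omega\mid z(x)\le y,\ z(\Phi(x))\ge d\}.$$
Since $\nu\{z\ge d\}\ge1-t=\mu\{z>0\}$, Lemma 4.8 gives
$$\mu(X)\ge\nu\{z\ge d\}-\mu\{z>y\}\ge\mu\{0<z\le y\}\ge c\,ly.$$
On $X$, we have $u\ge d-z\ge\max\{d/2,|z|\}$. Moreover, as $\mu$ has no atoms,
$$u^{**}(\bar t\,)\ge a\min\{1,\mu\{u\ge a\}/\bar t\,\}\qquad\forall\,a>0.$$
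We distinguish three cases.

- If $d\ge2w$, then $\mu\{u\ge d/2\}\ge c\,lw\ge c\,\bar t$. Hence, $u^{**}(\bar t\,)\ge cd$.
- If $d<2w$ and $\mu\{u\ge w\}\ge\mu(X)/2$, then $u^{**}(\bar t\,)\ge\min\{w,c\,wld/\bar t\,\}\ge cd$.
- Otherwise, $w>d/2>\epsilon$, so $t\in I$. At least half of the mass of $X$ satisfies $u<w$ and thus belongs to $X_t$. Hence, $N(t)\ge c\,ld/L_t\ge cd$.

This proves (4.7).

*Step 2: The overlap of two tubes.* Let $t,t'\in I$ with $\bar t'<\bar t$ and $T_t\cap T_{t'}\ne\emptyset$. Then $\Sigma_t$ lies in the strip
$$P:=\{\operatorname{dist}(\cdot,\ell_{t'})\le y\},\qquad y:=2\epsilon+L_t\sin\gamma.$$
Remove from $\Omega$ both $P$ and the cap of mass $\bar t'$. The remainder is convex and does not meet $\ell_t$. It therefore lies on one side of $\ell_t$ and has mass at most $1-\bar t$. With $v:=l_{t'}y$, Lemma 4.8 gives
$$\bar t-\bar t'\le\mu(P)\le C\,(v+v^2/\bar t').$$
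Thus, $v\ge c\min\bigl\{\bar t-\bar t',\sqrt{\bar t'(\bar t-\bar t')}\bigr\}$. This is at least $c(\bar t-\bar t')$ if $\bar t\le2\bar t'$, and at least $c\sqrt{\bar t\,\bar t'}$ otherwise.

By Lemma 4.8(ii) and the definition of $I$, we also have $v\ge c\epsilon^2$, and $\bar t\ge c\epsilon^2$ throughout $I$. Since $k\le C/v$ by (4.6), and since $k$ is symmetric, we conclude that
$$k(t,t')\le\frac C{|\bar t-\bar t'|+\epsilon^2}+\frac C{\sqrt{\bar t\,\bar t'}}\qquad\text{for almost all }t,t'\in I.$$
The first kernel has norm at most $C\log(1/\epsilon)$ by Schur's test. The second has rank one and norm $C\int_I\mathrm dt/\bar t\le C\log(1/\epsilon)$.

Hence, Lemma 4.6 gives $\|N\|_p\le C\epsilon\log^{1/p}(1/\epsilon)$. Together with (2.1) and (4.7), this completes the proof. ∎

**The exact price of invariance.** Since $\|\cdot\|_q$ increases with $q$, Theorems 4.4, 4.7 and 4.9 combine to two-sided estimates.

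**Corollary 4.10.** *Let $2\le p<\infty$, and let $\mu$ be an image of bounded variation. Then*
$$c\,\epsilon\log^{1/p}(1/\epsilon)\le\omega_h^{p,q}(\mu,\epsilon)\le C\,\epsilon\log^{1/p}(1/\epsilon)$$
*for all small $\epsilon$ in each of the following cases:*

*(i) $h$ is the maximum and $q=1$;*

*(ii) $h$ is the maximum, $\mu$ is solid, and $1\le q\le p$;*

*(iii) $h$ is any invariant pooling, $\mu$ is solid and point-symmetric, and $1\le q\le p$.*

*Example 4.11.* Let $\mu$ be uniform on a square or a disc, and let $p=q=2$, the setting of the robustness analysis of the aNR-CDT in [3]. The mean has a worst-case error of order at most $\epsilon$. Every invariant pooling has a worst-case error of exact order $\epsilon\sqrt{\log(1/\epsilon)}$.

## 5 Conclusion

The trade-off between the mNR-CDT and the aNR-CDT cannot be removed by a better monotone pooling. Affine invariance forces a pooling to react to the extreme directions, and Besicovitch sets allow these to be manipulated at most levels simultaneously and at small cost. The loss is only logarithmic. At point-symmetric images of bounded variation, no invariant pooling improves on the $\mathrm L^1$-robustness of the maximum by more than a constant factor. Our estimates are asymptotic, and the constants have not been optimized.

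The obstruction concerns features that pool each level separately. It does not apply if the directions are first reweighted using the covariance of the measure, as in the whitening of [12]. We also leave open the case of non-monotone aggregations, such as the total variation in [4], and the behaviour of general invariant poolings at images without point symmetry.
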